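\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{informal}{Informal Theorem}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Cal}{\mathrm{Cal}}
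\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\one}{\mathbf{1}}

\title{Every Estimator Can Be Made Doubly Robust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiasing lets a statistician analyze observational data as though the learned nuisances were correct, at a cost that is second order in their error. The corrections are usually derived one target at a time, from an influence function or an orthogonal loss.

We show that neither is needed. Any estimator designed for a randomized trial, for any estimand in any model, can be converted into a doubly robust estimator for an unconfounded observational study. For squared error in a Hilbert space, the conversion is asymptotically lossless in both risk and sample size. For error in an arbitrary metric, an estimator that uses $m$ trial units is matched within a factor $2t+1$ using $\widetilde O(t\,m^{1+1/t})$ observational units, for every integer $t\ge1$. For binary treatments and outcomes we prove a converse, which characterizes the structure-agnostic minimax risk of every weakly continuous estimand: confounding acts like a corruption of the trial by the product of the nuisance errors. Finally, the conversion cannot be achieved by preprocessing the data. If each nuisance has error $\gamma$, a black-box reduction must call the estimator $\exp(\Omega(m\gamma^2))$ times, even when the product of the errors is zero. This exponent is tight up to a logarithm.
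\end{abstract}

\section{Introduction}

Much of observational causal inference follows one recipe. The statistician fits a propensity score and an outcome model, uses them to correct an estimator that would suit a randomized trial, and shows that the remaining bias is the product of the two fitting errors. The result is called \emph{doubly robust}. The correction comes from the target, through its influence function \cite{rrz,dml} or through a Neyman orthogonal loss that it minimizes \cite{fs}.

Whitehouse, Jung, Syrgkanis, Wilder and Wu \cite{occ} put the emphasis on the algorithm instead. They ask whether an arbitrary calibration method can be applied to causal data, and they answer with a \emph{change of nuisance} inequality: one may treat the learned nuisances as true and pay only a second-order term. For losses that are essentially squared error, they pass pseudo-outcomes to the method unchanged. For other losses, such as the quantile loss, the method must be rebuilt around a corrected loss, one of whose nuisances depends on the unknown answer.

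To see what is at stake, suppose a hospital has a procedure, validated on trials, for estimating the set of patients who benefit from a drug. It selects features, fits several models and thresholds the result. All that is known about it is that its output is close to the true set in Hausdorff distance. The hospital now wants to use it on medical records. There is no influence function to derive and no loss to orthogonalize. Reweighting the records leaves a first-order error in the propensity score, and imputing outcomes leaves a first-order error in the outcome model.

This paper asks: \emph{is change of nuisance a property of special losses and algorithms, or does it hold for every estimator?}

\subsection{Our Contributions}

We show that it holds for every estimator. Let $P$ be the law of the observational data and $P^*$ the law of a trial on the same population. The learned nuisances determine a second trial law $Q$. It has the same covariates and design as $P^*$, and its outcomes differ from those of $P^*$ by the product of the two nuisance errors.

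\begin{informal}
Let $T$ be any estimator for trial data, with error measured in any metric. There is an estimator $\wh\psi$, built from $T$ and nearly the same number of observational units, such that
\[
\text{error of $\wh\psi$ under $P$}\;\lesssim\;\text{error of $T$ under $Q$}.
\]
If $T$ uses $m$ units and the product of the nuisance errors is $o(m^{-1/2})$, then $Q$ can be replaced by $P^*$.
\end{informal}

We assume no differentiability of the estimand, no stability of $T$, and no convexity of the model. The results are as follows.
\begin{enumerate}
\item Section~\ref{sec:hilbert} treats squared error in a Hilbert space. An explicit linear operation $T\mapsto T^\perp$ satisfies the inequality with constant one. It gives the two-term calibration bound of \cite{occ} for losses that satisfy no orthogonality condition.
\item Section~\ref{sec:metric} treats arbitrary metric spaces, where estimates cannot be averaged. This is our main result. The algorithm starts from an exponentially long list of candidate answers and shrinks it in rounds.
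\item Section~\ref{sec:limits} proves two converses. The product term is unavoidable for every weakly continuous estimand, which characterizes the structure-agnostic minimax risk. The individual nuisance errors determine how many times a reduction must call $T$.
\end{enumerate}
This generality has two costs. We need an estimate of the conditional \emph{law} of the outcome, although for binary outcomes that is just a regression. Our reductions also take exponential time in general, which Theorem~\ref{thm:calls} shows is necessary.

\subsection{Related Work}

\paragraph{Debiased machine learning:} General frameworks cover pathwise differentiable parameters \cite{dml,lc}, minimizers of orthogonal losses \cite{fs}, regressions of pseudo-outcomes \cite{kennedy}, and roots of estimating equations \cite{kmu}. For fixed $m$, our $T^\perp$ is a doubly robust U-statistic of the kind studied in \cite{sr,mao}. Here the kernel is an entire estimator and its degree is nearly the sample size. Plugging an estimated design into an arbitrary procedure incurs first-order error in the worst case \cite{berrett}, though particular statistics do better \cite{niu}. We know of no published double robustness theorem for an estimator of an arbitrary estimand about which only its risk is known.

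\paragraph{Structure-agnostic optimality:} This framework is due to Balakrishnan, Kennedy and Wasserman \cite{bkw}. Jin and Syrgkanis \cite{js} find the optimal rates for linear functionals of generalized regressions. Theorem~\ref{thm:minimax} covers nonlinear, nondifferentiable and metric-valued estimands, though not every functional in \cite{js} meets its continuity condition. Its lower bound uses random signs as in \cite{rtlv}. The product rate can be improved when more is known about the nuisance classes \cite{gu}.

\paragraph{Comparison of experiments:} Theorem~\ref{thm:hilbert} is akin to the ``less noisy'' order on channels, which has a $\chi^2$ characterization and tensorizes; see \cite{mp}. Signed kernels are used for reductions in \cite{lbp}, where they are rounded to Markov kernels. Theorem~\ref{thm:calls} rules out such rounding here. The trade-off in Theorem~\ref{thm:metric} rests on a ball-growing idea from sparse covers and distance oracles \cite{ap,tz}.

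\section{Trials, Observational Studies and Pseudo-Samples}

An observation is $Z=(X,A,Y)\in\calZ$, consisting of covariates, treatment and outcome, each in a standard Borel space. Under the observational law $P$, the covariates have law $P_X$, the treatment has conditional density $\pi(a\mid x)$, and the outcome has conditional law $F(\cdot\mid x,a)$. Fix a known design $\pi^*(a\mid x)$. The \emph{trial law} $P^*$ is obtained from $P$ by replacing $\pi$ with $\pi^*$. Under conditional ignorability, it is the law we would observe if we randomized treatment according to $\pi^*$.

We write $Sh=\int h\,dS$ for a measure $S$. Similarly, $Fh$ is the function of $(x,a)$ obtained by integrating out $y$, and $\pi^*v$ is the function of $x$ obtained by integrating out $a$. A \emph{trial estimator} is any measurable map $T$ on $\calZ^m$. Randomized estimators are included by appending a random seed to $X$. A subscript, as in $\E_Q$, means that the data are i.i.d.\ from that law. The letter $C$ denotes universal constants.

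The estimates $\wh\pi>0$ and $\wh F\ll F$ are fitted on a separate fold, and all statements are conditional on that fold. Put
\[
w=\frac{\pi^*}{\wh\pi},\qquad \Delta_\pi=\frac{\pi}{\wh\pi}-1,\qquad \Delta_F=\frac{d\wh F}{dF}-1,\qquad \err=\|\Delta_\pi\Delta_F\|_{L^2(P^*)}.
\]

\begin{ass}\label{ass}
For all $(x,a)$ we have $w\le W$, $|\Delta_\pi|\le\eps_\pi$ and $F(\Delta_F^2)\le\eps_F^2$. We write
\[
\kappa=W(1+\eps_\pi)(1+\eps_F)^2 .
\]
\end{ass}

The uniform bounds $\eps_\pi$ and $\eps_F$ need not be small. They enter our main results only through $\kappa$. The choice $\pi^*=\wh\pi$ gives $W=1$.

A pseudo-outcome replaces an observation by a number. We replace it by a signed measure.

\begin{definition}
The \emph{pseudo-sample} of $z=(x,a,y)$ is the signed measure $K_z$ on $\calZ$, of total mass one, given by
\[
K_zh=\pi^*\wh Fh(x)+w(x,a)\bigl\{h(z)-\wh Fh(x,a)\bigr\}.
\]
\end{definition}

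\begin{lemma}\label{lem:moments}
Under Assumption~\ref{ass}, every $h\in L^2(P^*)$ satisfies
\[
\E_P(K_Zh)^2\le\kappa\,P^*h^2\qquad\text{and}\qquad \E_PK_Zh=Qh,\quad\text{where } dQ=(1-\Delta_\pi\Delta_F)\,dP^*.
\]
The map $h\mapsto|K_Z|h$ is also bounded from $L^2(P^*)$ to $L^2(P)$.
\end{lemma}

Since $F\Delta_F=0$, the measures $Q$ and $P^*$ give $(X,A)$ the same law. Thus $Q$ is itself a trial law whenever $\Delta_\pi\Delta_F\le1$.

\begin{example}
\leavevmode
\begin{enumerate}
\item \textbf{Outcome models:} For a binary outcome with mean $\mu(a,x)$, we have $F(\Delta_F^2)=(\wh\mu-\mu)^2/\{\mu(1-\mu)\}$. When all probabilities are bounded away from zero, $\err$ is of the order of $\|(\wh\pi-\pi)(\wh\mu-\mu)\|_{L^2}$, the nuisance term of \cite{occ}. For Gaussian outcomes of unit variance, $F(\Delta_F^2)=\exp\{(\wh\mu-\mu)^2\}-1$.
\item \textbf{Estimands:} Conditional average effects, causal derivatives and quantiles under treatment are functions of $P^*$. So are local average effects, if $A$ is the instrument and $Y$ records both the treatment received and the response.
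\item \textbf{Pseudo-outcomes:} For $A\in\{0,1\}$ and $h(z)=(2a-1)y/\pi^*(a\mid x)$, the number $K_zh$ is the usual doubly robust pseudo-outcome.
\end{enumerate}
\end{example}

\section{Double Robustness for Squared Error}\label{sec:hilbert}

Let $T$ take values in a separable Hilbert space. Given $n\ge m$ observations, we integrate $T$ against $m$ pseudo-samples and average over all ways to choose them:
\begin{equation}\label{eq:perp}
T^\perp(Z_1,\dots,Z_n)=\frac{(n-m)!}{n!}\sum_{i_1,\dots,i_m\text{ distinct}}\int T\,d\bigl(K_{Z_{i_1}}\otimes\cdots\otimes K_{Z_{i_m}}\bigr).
\end{equation}
For a single term, Lemma~\ref{lem:moments} bounds the growth in second moment only by $\kappa^m$. Averaging over subsets removes this factor entirely.

\begin{theorem}\label{thm:hilbert}
Suppose Assumption~\ref{ass} holds and $\rho=m/n$ satisfies $\rho\kappa<1$. Let $T$ be any trial estimator and $\psi$ any point of the Hilbert space.
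\begin{enumerate}
\item[(a)] We have
\[
\E_P\|T^\perp-\psi\|^2\le\exp\Bigl(\frac{m\,\err^2}{1-\rho\kappa}\Bigr)\,\E_{P^*}\|T-\psi\|^2 .
\]
\item[(b)] If $\Delta_\pi\Delta_F\le1-\rho\kappa$ everywhere, then $\E_P\|T^\perp-\psi\|^2\le\E_Q\|T-\psi\|^2$.
\end{enumerate}
In each case $T^\perp$ is well defined whenever the right side is finite.
\end{theorem}

We prove this in Appendix~\ref{app:hilbert}. To read part (a), take $\pi^*=\wh\pi$ and suppose that $\eps_\pi,\eps_F\to0$ and $\err=o(n^{-1/2})$. We can then choose $m=(1-o(1))n$ so that the exponential factor tends to one. Under the usual product-rate condition, therefore, \emph{$n$ observational units are asymptotically as good as $(1-o(1))n$ randomized units for every estimand}. Only the risk of $T$ at the true law matters, and $T$ may behave arbitrarily outside its model.

Part (b) applies to larger nuisance errors. For any functional $\psi(\cdot)$ of the trial law, it gives the two-term bound
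\[
\bigl(\E_P\|T^\perp-\psi(P^*)\|^2\bigr)^{1/2}\le\|\psi(Q)-\psi(P^*)\|+\bigl(\E_Q\|T-\psi(Q)\|^2\bigr)^{1/2}.
\]

\subsection{Calibration without Orthogonality}

Let $\ell(\nu;z)$ be a loss for trial data, with $\nu$ in a compact interval $I$ and $|\partial\ell|\le M$. It may involve the known design but has no nuisance. The calibration error of a predictor $\theta$ under a trial law $S$ is
\[
\Cal(\theta;S)=\bigl\|\E_S[\partial\ell(\theta(X);Z)\mid\theta(X)]\bigr\|_{L^2(P_X)}.
\]
As in Section~4 of \cite{occ}, we consider calibrators whose level sets are fixed beforehand. That is, $T$ returns an $I$-valued predictor that generates the same $\sigma$-field as a given $\varphi(X)$. This covers injective post-processing and binning.

\begin{corollary}\label{cor:cal}
Assume the conditions of Theorem~\ref{thm:hilbert}(b). Suppose $\nu\mapsto\E_Q[\partial\ell(\nu;Z)\mid\varphi(X)]$ has a zero in $I$ and has difference quotients in $[\alpha,\beta]$, where $\alpha>0$. If $\wh\theta$ is $T^\perp$ clipped to $I$, then
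\[
\bigl(\E_P\Cal(\wh\theta;P^*)^2\bigr)^{1/2}\le M\,\err+\frac\beta\alpha\bigl(\E_Q\Cal(T;Q)^2\bigr)^{1/2}.
\]
\end{corollary}

For the $q$th quantile under treatment, take $\partial\ell=a(\one\{y\le\nu\}-q)/\pi^*(1\mid x)$. Then $T$ is an ordinary quantile calibrator, and no nuisance depends on the unknown calibration function.

\section{Double Robustness for Every Metric}\label{sec:metric}

Now let $T$ take values in a separable metric space $(\mathcal M,d)$, with closed balls $\B(c,R)$. Examples include functions under the supremum norm, sets under the Hausdorff distance, and distributions under a Wasserstein distance. Formula \eqref{eq:perp} need not make sense in $\mathcal M$. Even when it does, its analysis requires an inner product.

\subsection{A General Bound}

\begin{theorem}\label{thm:metric}
Suppose Assumption~\ref{ass} holds and $\pi^*\le\lambda\pi$. Put $n=\lceil\max(2\kappa,12\lambda)\,m\rceil$. Let $S$ be either
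\begin{enumerate}
\item[(a)] the law $P^*$, provided $m\,\err^2\le1/2$; or
\item[(b)] the law $Q$, provided $|\Delta_\pi\Delta_F|\le1/2$ everywhere.
\end{enumerate}
Suppose that $d(T,\psi)\le r$ with probability at least $0.99$ under $S^m$, for some $\psi\in\mathcal M$. Then for every integer $t\ge1$ and every $\delta\in(0,1)$, Algorithm~\ref{alg} uses at most
\[
C\,t\,n^{1+1/t}\log(2tn/\delta)
\]
observations from $P$, and with probability at least $1-\delta$ its output satisfies
\[
d(\wh\psi,\psi)\le(2t+1)\,r .
\]
\end{theorem}

No dimension or covering number of $\mathcal M$ appears. Any fixed $t$ loses a constant factor in the error. The choice $t=\lceil\log_2n\rceil$ loses only logarithmic factors in the error and the sample size. Hence, under the product-rate condition, every polynomial rate attainable in a trial is attainable from observational data up to logarithms.

\subsection{A List-Shrinking Algorithm}

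We never apply $\perp$ to $T$ itself. We apply it to indicator vectors of subsets of a finite list $L\subset\mathcal M$. The squared norm of such a vector is the size of the subset, so Theorem~\ref{thm:hilbert} turns a short list computed from a trial into a short list computed from observational data.

A \emph{block} is a fresh set of $n$ observations. Set
\[
s=\lceil n^{1/t}\rceil,\qquad k=\lceil8\log(2ts/\delta)\rceil,\qquad H_\circ=\log\bigl(384(s+1)k\bigr).
\]
The subroutine $\textsc{Filter}(L,R,N)$ works as follows. For $D\in\calZ^m$, let $\Gamma(D)=L\cap\B(T(D),R+r)$ if this set has at most $N$ points, and let $\Gamma(D)=\emptyset$ otherwise. On each of $k$ blocks, compute $v=(\one_\Gamma)^\perp\in\R^L$. The block votes for every point of $\{c:v_c\ge1/2\}$, unless that set has more than $96N$ points, in which case it abstains. The subroutine returns the points with at least $k/2$ votes.

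\begin{algorithm}[ht]
\caption{List Shrinking}\label{alg}
\begin{algorithmic}[1]
\Require Observations, fitted nuisances, trial estimator $T$, radius $r$, parameters $n,t,\delta$.
\State Take $k$ blocks. Let $L$ contain the value of $T$ on every $m$-point subsequence of each block. Set $H\gets n+2H_\circ$.
\For{$i=1,\dots,t-1$}
\State Set $L_0\gets L$ and $R\gets(2i-1)r$.
\State For $j=1,\dots,s$, set $L_j\gets\textsc{Filter}(L_{j-1},R,e^{H(1-j/s)})$.
\State Let $L$ consist of $\lceil192ke^{H/s}\rceil$ independent uniform draws from each nonempty list among $L_0,\dots,L_s$.
\State Set $H\gets H/s+H_\circ$.
\EndFor
\State On each of $k+\lceil8H\rceil$ blocks, compute $(\one\{d(T,c)\le2tr\})^\perp$ for every $c\in L$.
\Ensure Any $c\in L$ whose value is at least $1/2$ on at least half of these blocks, or an arbitrary point if there is none.
\end{algorithmic}
\end{algorithm}

The first list contains a good point because some subsequence of the data is distributed as a trial, although we cannot tell which one. Each round then rests on a dichotomy. If few points of the list are near $\psi$, filtering shortens the list and keeps the good point. If many are, a small random sample contains a point that is only $2r$ worse. Either way, the round divides the logarithm of the list size by about $s$. The proof is in Appendix~\ref{app:metric}.

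\section{Optimality}\label{sec:limits}

\subsection{The Structure-Agnostic Risk of Every Weakly Continuous Estimand}

Let $A,Y\in\{0,1\}$ and $\pi^*=\wh\pi$, and suppose $\wh\pi$ and $\wh\mu$ take values in $[2c,1-2c]$. Fix $0<\bar\eps\le c/8$. Let $\mathcal E$ be any set of triples $(P_X,f,g)$ with $P_X$ atomless and $f,g:\calX\to[0,\bar\eps]$. The functions $f$ and $g$ bound the two nuisance errors. For instance, $\mathcal E$ may constrain their $L^2(P_X)$ norms. We compare two problems, each ranging over all triples in $\mathcal E$.
\begin{itemize}
\item In the \emph{observational problem} $\calO$, the data come from a law $P$ with covariate law $P_X$, where $|\pi-\wh\pi|\le f$ and $|\mu-\wh\mu|\le g$. The target is $\psi(P^*)$.
\item In the \emph{corrupted trial} $\calT_b$, there are trial laws $S$ and $S'$ with covariate law $P_X$, whose outcome regressions satisfy $|\mu_S-\wh\mu|\le bg$ and $|\mu_{S'}-\mu_S|\le bfg$. The data come from $S'$ and the target is $\psi(S)$.
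\end{itemize}
With $n$ observations, let $\MSE_n$ be the minimax mean squared error. Let $\Rad_n$ be the infimum of the errors that some estimator guarantees with probability $0.99$ throughout the problem.

Call $\psi$ \emph{weakly continuous} if it is continuous in the topology generated by the maps $S\mapsto Sh$, for bounded measurable $h$. Examples are treatment effects on finitely many strata and all continuous functions of them, smooth or not.

\begin{theorem}\label{thm:minimax}
Let $\psi$ be weakly continuous. If it is Hilbert-valued, $n\ge2$ and $m=\lfloor(1-4\bar\eps/c)n\rfloor$, then
\[
\MSE_n(\calT_{1/2})\le\MSE_n(\calO)\le\MSE_m(\calT_{1/c}).
\]
If it takes values in any separable metric space, $m,t\ge1$ and $N\ge Ct\,m^{1+1/t}\log(2tm)$, then
\[
\Rad_N(\calT_{1/2})\le\Rad_N(\calO)\le(2t+1)\,\Rad_m(\calT_{1/c}).
\]
The upper bounds do not require continuity.
\end{theorem}

The structure-agnostic problem thus reduces, in both directions, to a robust estimation problem with a known design. The proof is in Appendix~\ref{app:minimax}.

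\subsection{The Number of Calls}

The pseudo-outcome algorithm of \cite{occ} transforms the data and calls the black box once. We show that no general reduction can do so. Let $\pi^*=\wh\pi$, $0<\gamma\le1/2$ and $0<\eta<1$.

\begin{definition}
A \emph{reduction with slack $\eta$} is a randomized procedure that receives $n$ observations and the fitted nuisances, evaluates $T:\calZ^m\to[0,1]$ on at most $q$ adaptively chosen data sets, and returns $\wh\psi$ with
\[
\E_P(\wh\psi-\psi)^2\le6\,\E_{P^*}(T-\psi)^2+\eta .
\]
This must hold for all $T$, all $\psi\in\R$, and all $P$ that satisfy $m\,\err^2\le1/2$ and Assumption~\ref{ass} with $\eps_\pi=\gamma$ and $\eps_F=2\gamma$.
\end{definition}

\begin{theorem}\label{thm:calls}
\leavevmode
\begin{enumerate}
\item[(a)] If $n\ge50m$, there is a reduction with $\log q\le C\{m\gamma^2+\log(2/\eta)\}\log(2m+1)$.
\item[(b)] Let $\calX=[0,1]$, let $A$ and $Y$ be binary, and let $\wh\pi$ and $\wh F$ be uniform. For every $n$, a reduction with slack $1/8$ needs
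\[
q\ge\tfrac14e^{m\gamma^2/72}-12,
\]
even if it only has to work when $\err=0$.
\item[(c)] In the setting of (b), consider any randomized map from $\calZ^n$ to $\calZ^m$. For some such $P$ with $\err=0$, the law of its output is at total variation distance at least $1-4e^{-m\gamma^2/72}$ from $(P^*)^m$.
\end{enumerate}
\end{theorem}

For example, take $\gamma=m^{-1/3}$, so that the product-rate condition holds. The observational study is then as good as the trial for every squared-error problem. Yet no amount of observational data can simulate the trial, and a general reduction needs $\exp(\Omega(m^{1/3}))$ calls. The proof is in Appendix~\ref{app:calls}.

\section{Conclusion}

Change of nuisance holds for every estimator and every metric. The product of the nuisance errors determines the statistical cost of confounding. The individual errors determine the computational cost of removing it in a black-box way.

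Two questions remain. We do not know whether the overhead in Theorem~\ref{thm:metric} is necessary, or whether constant factors in both error and sample size are possible in every metric space. It would also be useful to identify broad classes of estimators for which $T^\perp$ can be computed efficiently.

\appendix

\section{Proofs for Squared Error}\label{app:hilbert}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Since $w\pi=(1+\Delta_\pi)\pi^*$, we have
\begin{equation}\label{eq:weight}
\E_P[w\phi]=P^*[(1+\Delta_\pi)\phi]
\end{equation}
for every $P^*$-integrable $\phi$. Let $v=(F-\wh F)h=-F(\Delta_Fh)$. By Cauchy--Schwarz, $v^2\le\eps_F^2F(h^2)$. Write $K_Zh=\xi_1+\xi_2$, where
\[
\xi_1=\pi^*Fh+w(h-Fh),\qquad \xi_2=wv-\pi^*v .
\]
The term $w(h-Fh)$ has mean zero given $(X,A)$. Hence $\E_P\xi_1=P^*h$. By \eqref{eq:weight}, Jensen's inequality and $W\ge1$,
\[
\E_P\xi_1^2\le P^*(Fh)^2+W(1+\eps_\pi)P^*(h-Fh)^2\le W(1+\eps_\pi)P^*h^2 .
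\]
Equation \eqref{eq:weight} also gives $\E_P\xi_2=P^*[\Delta_\pi v]=-P^*[\Delta_\pi\Delta_Fh]$, which proves the formula for the mean.

Let $\wh\E$ denote expectation when $X\sim P_X$ and $A\sim\wh\pi$. Then $\pi^*v=\wh\E[wv\mid X]$, so
\[
\E_P\xi_2^2\le(1+\eps_\pi)\wh\E\xi_2^2\le(1+\eps_\pi)\wh\E(wv)^2\le W(1+\eps_\pi)\eps_F^2P^*h^2 .
\]
The triangle inequality gives the second-moment bound.

Finally, for $h\ge0$ we have $|K_z|h\le\pi^*\wh Fh+w(h+\wh Fh)$ and $(\wh Fh)^2\le(1+\eps_F^2)F(h^2)$. Together with \eqref{eq:weight}, these prove the last claim.
\end{proof}

The next lemma passes from one observation to $m$. We allow complex measures for use in Appendix~\ref{app:calls}.

\begin{lemma}\label{lem:tensor}
Let $S$ be a probability law and let $(K_z)$ be any measurable family of complex measures of total mass one, with $h\mapsto|K_Z|h$ bounded from $L^2(S)$ to $L^2(P)$. Let $\rho=m/n\le1$, $\tau\in[0,1]$ and $\eps\ge0$. Suppose every $h\in L^2(S)$ with $Sh=0$ satisfies
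\[
|\E_PK_Zh|^2\le\eps^2S|h|^2,\qquad\rho\,\E_P|K_Zh|^2\le(1-\tau)S|h|^2 .
\]
Then, with the convention $0/0=0$, the statistic \eqref{eq:perp} satisfies
\[
\E_P\|T^\perp-\psi\|^2\le e^{m\eps^2/\tau}\,\E_S\|T-\psi\|^2 .
\]
\end{lemma}

\begin{proof}
An operator between $L^2$ spaces of norm $b$ has an $m$-fold tensor power of norm at most $b^m$, as one sees by applying it to one coordinate at a time. Applied to $|K|$, this shows that the integrals in \eqref{eq:perp} converge absolutely almost surely.

We make three reductions. Each $K_z$ has mass one, so $(T-\psi)^\perp=T^\perp-\psi$ and we may take $\psi=0$. Expanding in an orthonormal basis, we may take $T$ scalar. Symmetrizing $T$ leaves $T^\perp$ unchanged and does not increase its $L^2(S^m)$ norm, so we may take $T$ symmetric.

Now $T^\perp$ is the U-statistic with kernel $G=K^{\otimes m}T\in L^2(P^m)$. Let $G=\sum_{J\subset[m]}G_J$ be its orthogonal Hoeffding decomposition under $P$. The variance formula for U-statistics \cite{hoeffding} and the inequality $\binom mj/\binom nj\le\rho^j$ give
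\[
\E_P|T^\perp|^2=\sum_{j=0}^m\binom mj^2\binom nj^{-1}\|G_{[j]}\|^2\le\sum_{J\subset[m]}\rho^{|J|}\|G_J\|^2 .
\]
Define the operator $\mathsf Nf=Pf+\sqrt\rho\,(f-Pf)$ on $L^2(P)$. Its tensor power multiplies $G_J$ by $\rho^{|J|/2}$. The last sum therefore equals
\[
\|(\mathsf NK)^{\otimes m}T\|^2\le\|\mathsf NK\|^{2m}\,\E_S|T|^2 .
\]

It remains to bound $\|\mathsf NK\|$. Write $h=Sh+h_0$, and put $x=|Sh|$ and $y^2=S|h_0|^2$. Since $K_Zh=Sh+K_Zh_0$,
\[
\|\mathsf NKh\|^2=|\E_PK_Zh|^2+\rho\operatorname{Var}_P(K_Zh_0)\le(x+\eps y)^2+(1-\tau)y^2 .
\]
If $\eps=0$, this is at most $x^2+y^2$. If $\tau>0$, Cauchy--Schwarz gives $(x+\eps y)^2\le(1+\eps^2/\tau)(x^2+\tau y^2)$. In both cases $\|\mathsf NK\|^2\le1+\eps^2/\tau$. In the remaining case the claim is vacuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
For (a), Lemma~\ref{lem:moments} verifies the hypotheses of Lemma~\ref{lem:tensor} with $S=P^*$, $\eps=\err$ and $\tau=1-\rho\kappa$.

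For (b), the hypothesis says that $Q\ge\rho\kappa P^*$. Thus $Q$ is a probability law, $|K|$ is bounded on $L^2(Q)$, and
\[
\rho\,\E_P(K_Zh)^2\le\rho\kappa P^*h^2\le Qh^2 .
\]
Apply Lemma~\ref{lem:tensor} with $S=Q$ and $\eps=\tau=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cal}]
All norms are those of $L^2(P_X)$. Let $\theta^\dagger(X)$ be the zero in the statement. Because $T$ generates the same $\sigma$-field as $\varphi(X)$, we have $\alpha\|T-\theta^\dagger\|\le\Cal(T;Q)$.

The predictor $\wh\theta$ is a function of $\varphi(X)$, and $Q$ and $P^*$ share their covariate law. By Jensen's inequality and the formula for $dQ/dP^*$,
\begin{align*}
\Cal(\wh\theta;P^*)&\le\bigl\|\E_{P^*}[\partial\ell(\wh\theta(X);Z)\mid\varphi(X)]\bigr\|\\
&\le M\,\err+\bigl\|\E_Q[\partial\ell(\wh\theta(X);Z)\mid\varphi(X)]\bigr\|\le M\,\err+\beta\|\wh\theta-\theta^\dagger\| .
\end{align*}
Clipping does not increase the distance to $\theta^\dagger$. Theorem~\ref{thm:hilbert}(b) with $\psi=\theta^\dagger$ completes the proof.
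\end{proof}

\section{Proof for General Metrics}\label{app:metric}

We work under the hypotheses of Theorem~\ref{thm:metric}. Since $\rho\kappa\le1/2$, Theorem~\ref{thm:hilbert} shows in both cases that every bounded vector-valued statistic $\phi$ satisfies
\begin{equation}\label{eq:three}
\E_P\|\phi^\perp-u\|^2\le3\,\E_S\|\phi-u\|^2\qquad\text{for every vector }u.
\end{equation}
We also use the following case of Hoeffding's inequality. If $k$ independent events each have probability at most $1/4$, then at least half of them occur with probability at most $e^{-k/8}$. Blocks are always fresh, so we may condition on the past and treat the current list as fixed.

\begin{lemma}[Initial list]\label{lem:init}
The list in line 1 has at most $k2^n$ points. It meets $\B(\psi,r)$ with probability at least $1-4^{-k}$.
\end{lemma}

\begin{proof}
The size bound is immediate. In both cases $S\le\lambda'P$, where $\lambda'=3\lambda/2$. For the analysis only, accept each point $Z$ of a block independently with probability $(dS/dP)(Z)/\lambda'$. The number accepted is binomial with mean $n/\lambda'\ge8m$. By Chebyshev's inequality, it is below $m$ with probability at most $8/49<1/6$.

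Given that at least $m$ points are accepted, the first $m$ of them have law $S^m$. They form one of the subsequences in line 1. So each block contributes a point of $\B(\psi,r)$ with probability at least $0.99\cdot5/6>3/4$, independently of the other blocks.
\end{proof}

\begin{lemma}[Filtering]\label{lem:filter}
The output of $\textsc{Filter}(L,R,N)$ always has at most $192N$ points. If $c\in L\cap\B(\psi,R)$ and $|L\cap\B(\psi,R+2r)|\le N$, then the output contains $c$ with probability at least $1-e^{-k/8}$.
\end{lemma}

\begin{proof}
At most $96Nk$ votes are cast, and each returned point has at least $k/2$ of them. This gives the size bound.

When $d(T,\psi)\le r$, the ball $\B(T,R+r)$ contains $c$ and lies inside $\B(\psi,R+2r)$. Hence $c\in\Gamma$ with probability at least $0.99$ under $S^m$. The operation $\perp$ acts coordinatewise, so \eqref{eq:three} gives, for each block,
\[
\Pr(v_c<1/2)\le4\,\E(v_c-1)^2\le0.12 .
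\]
Moreover, $\|\one_\Gamma\|^2\le N$ always, so \eqref{eq:three} gives
\[
\E\,\bigl|\{c':v_{c'}\ge1/2\}\bigr|\le4\,\E\|v\|^2\le12N .
\]
By Markov's inequality, the block abstains with probability at most $1/8$. It therefore fails to vote for $c$ with probability less than $1/4$, and Hoeffding's inequality applies.
\end{proof}

\begin{lemma}[One round]\label{lem:round}
Suppose a round starts with a list of at most $e^H$ points. It ends with a list of at most $e^{H/s+H_\circ}$ points. If the starting list meets $\B(\psi,R)$, then the new list meets $\B(\psi,R+2r)$ with probability at least $1-(s+1)e^{-k/8}$.
\end{lemma}

\begin{proof}
The new list has at most $(s+1)\lceil192ke^{H/s}\rceil\le e^{H/s+H_\circ}$ points.

Put $N_j=e^{H(1-j/s)}$, so that $|L_j|\le192N_j$ for $0\le j\le s$. Fix $c\in L_0\cap\B(\psi,R)$. Call an index $j<s$ \emph{crowded} if $|L_j\cap\B(\psi,R+2r)|>N_{j+1}$. By Lemma~\ref{lem:filter} and a union bound, the following holds with probability at least $1-se^{-k/8}$: for every $j<s$, if $c\in L_j$ and $j$ is not crowded, then $c\in L_{j+1}$.

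On this event there are two cases. If some $j$ is crowded, then the fraction of $L_j$ lying in $\B(\psi,R+2r)$ is at least
\[
\frac{N_{j+1}}{192N_j}=\frac{e^{-H/s}}{192}.
\]
If no index is crowded, then $c\in L_s$ and $|L_s|\le192$, so the same lower bound holds for $L_s$. In either case, the draws from that list all miss $\B(\psi,R+2r)$ with probability at most $e^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
By Lemmas~\ref{lem:init} and~\ref{lem:round}, $|L|\le e^H$ after line 1 and after every round. Since $s\ge2$, induction shows that $H\le n/s^i+2H_\circ$ after $i$ rounds. Since $s^t\ge n$, the final value satisfies $H\le s+2H_\circ$. The same lemmas show that the final list meets $\B(\psi,(2t-1)r)$, except with probability $\{1+(t-1)(s+1)\}e^{-k/8}$.

For $c\in L$, let $\phi_c=\one\{d(T,c)\le2tr\}$. If $d(c,\psi)\le(2t-1)r$, then $\phi_c=1$ with probability at least $0.99$ under $S^m$. If $d(c,\psi)>(2t+1)r$, then $\phi_c=0$ with probability at least $0.99$. In either case, \eqref{eq:three} shows that $\phi_c^\perp$ falls on the wrong side of $1/2$ with probability at most $0.12$. By Hoeffding's inequality and a union bound, the last step classifies all such points correctly, except with probability
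\[
e^He^{-(k+8H)/8}=e^{-k/8}.
\]
When no step fails, some point is accepted, and every accepted point lies within $(2t+1)r$ of $\psi$. The total failure probability is at most $2ts\,e^{-k/8}\le\delta$.

The number of blocks is $k+(t-1)sk+k+\lceil8H\rceil=O(tsk)$. Each has $n$ observations, and $s\le\min(n,2n^{1/t})$. This gives the stated sample size.
\end{proof}

\section{Proof of the Minimax Characterization}\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bounds.} Let $P$ belong to $\calO$ and put $u=\bar\eps/c\le1/8$. Since $\mu\in[c,1-c]$, we have $|\Delta_\pi|\le u$ and $|\Delta_F|\le u$. Assumption~\ref{ass} therefore holds with $\kappa=(1+u)^3$, and $\pi^*\le2\pi$. The outcome regression of $Q$ is $\mu-\Delta_\pi(\wh\mu-\mu)$, which is within $fg/c$ of $\mu$. So the pair $(S,S')=(P^*,Q)$ belongs to $\calT_{1/c}$.

In the Hilbert case, $\rho\kappa\le(1-4u)(1+u)^3\le1-u^2$. Apply Theorem~\ref{thm:hilbert}(b), with $\psi=\psi(P^*)$, to any estimator for $\calT_{1/c}$. In the metric case, apply Theorem~\ref{thm:metric}(b) with $\lambda=2$ and $\delta=0.01$.

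\emph{Lower bounds.} We show that any estimator $\wh\psi$ for $\calO$ works, unchanged, for $\calT_{1/2}$. Write $n$ for its sample size. Fix $(S,S')$ in $\calT_{1/2}$, with triple $(P_X,f,g)$. Partition $\calX$ into $k$ cells of $P_X$-mass $1/k$. Give the cells independent uniform signs, and let $\sigma(x)$ be the sign of the cell containing $x$. With $0/0=0$, define $P_\sigma$ by
\begin{align*}
\pi_\sigma(a\mid x)&=\wh\pi(a\mid x)+(2a-1)\sigma(x)f(x),\\
\mu_\sigma(a,x)&=\mu_S(a,x)+(2a-1)\sigma(x)\,\wh\pi(a\mid x)\,\frac{\mu_{S'}(a,x)-\mu_S(a,x)}{f(x)} .
\end{align*}
Then $|\mu_\sigma-\wh\mu|\le g/2+g/2$, so $P_\sigma$ belongs to $\calO$.

Averaging over the signs gives $\E\pi_\sigma=\wh\pi$ and $\E[\pi_\sigma\mu_\sigma]=\wh\pi\mu_{S'}$. Hence the mixture $\E P_\sigma^n$ agrees with $(S')^n$ on the event that the covariates occupy distinct cells. The two laws are within $n^2/k$ in total variation.

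For bounded $h$, the difference $P_\sigma^*h-Sh$ is a sum of $k$ independent centered terms, each bounded by $2\|h\|_\infty/k$. It tends to zero in probability as $k\to\infty$. Every neighborhood of $S$ contains one defined by finitely many such $h$. By weak continuity, $\psi(P_\sigma^*)\to\psi(S)$ in probability.

These two facts show that, for every bounded Lipschitz $\phi\ge0$,
\[
\E_{S'}\phi\bigl(d(\wh\psi,\psi(S))\bigr)=\lim_{k\to\infty}\E_\sigma\E_{P_\sigma}\phi\bigl(d(\wh\psi,\psi(P_\sigma^*))\bigr)\le\sup_{P\in\calO}\E_P\phi\bigl(d(\wh\psi,\psi(P^*))\bigr).
\]
Both $x^2$ and $\one\{x>r\}$ are increasing limits of such functions. Monotone convergence gives the two lower bounds.
\end{proof}

\section{Proof of the Bounds on Calls}\label{app:calls}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:calls}(a)]
Since $w=1$, we can write $K_z=\delta_z-\Pi_z$, where $\Pi_zh=\wh Fh(x,a)-\wh\pi\wh Fh(x)$. The measure $\Pi_z$ is a difference of two probability laws that we can sample. For complex $\zeta$, define
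\[
K_z^\zeta=\delta_z-\zeta\Pi_z=(1-\zeta)\delta_z+\zeta K_z .
\]
Using $K^\zeta$ in \eqref{eq:perp} gives a polynomial $T^\zeta=\sum_{j=0}^m\zeta^jU_j$, whose value at $\zeta=1$ is $T^\perp$. We show that its high-degree terms are negligible.

Let $|\zeta|=2$. We have $P\le\frac32P^*$, and $\eps_F\le1$ gives $P^*|\Pi h|^2\le P^*|\wh Fh|^2\le2P^*|h|^2$. Thus
\[
\E_P|K^\zeta_Zh|^2\le\tfrac32(1+2\sqrt2)^2P^*|h|^2\le25\,P^*|h|^2,
\]
and $|K^\zeta|$ is bounded for the same reasons. The measure $\E_PK_Z^\zeta$ has density $1+(1-\zeta)\Delta_\pi-\zeta\Delta_\pi\Delta_F$ with respect to $P^*$. This density is within $5\gamma$ of $1$ in $L^2(P^*)$. Lemma~\ref{lem:tensor}, with $S=P^*$, $\eps=5\gamma$ and $\tau=1/2$, gives $\E_P|T^\zeta|^2\le e^{50m\gamma^2}$.

Averaging over the circle $|\zeta|=2$ yields $\sum_j4^j\E_PU_j^2\le e^{50m\gamma^2}$. Put $\xi=\sqrt{\eta/8}$ and $J=\lceil37m\gamma^2+\log_2(1/\xi)\rceil$. Then
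\[
\Bigl\|T^\perp-\sum_{j\le J}U_j\Bigr\|_{L^2(P^n)}\le\sum_{j>J}2^{-j}e^{25m\gamma^2}\le\xi .
\]

The truncated sum is an average over index tuples. Each tuple contributes $V$ terms, where
\[
V=\sum_{j\le J}\binom mj2^j\le(2m+1)^J,
\]
and each term is plus or minus the mean of $T$ under a product law that we can sample. Choose a tuple and a term uniformly, draw one data set from that law, and multiply the value of $T$ by $\pm V$. Given the observations, this is an unbiased estimate of the truncated sum, and it is bounded by $V$.

Let $\wh\psi$ be the average of $q=\lceil V^2/\xi^2\rceil$ such estimates. It is within $2\xi$ of $T^\perp$ in root mean square. Here $\kappa\le6$, so the exponential factor in Theorem~\ref{thm:hilbert}(a) is at most $3$. Therefore
\[
\E_P(\wh\psi-\psi)^2\le2\,\E_P(T^\perp-\psi)^2+8\xi^2\le6\,\E_{P^*}(T-\psi)^2+\eta .\qedhere
\]
\end{proof}

\subsection{Lower Bounds}

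Code $A$ and $Y$ as $\pm1$, and put $p=e^{-m\gamma^2/72}$. Let $X$ be uniform, and divide $[0,1]$ into $k\ge\max(m,n)^2/p$ equal cells. Give each cell an independent uniform label $(j,\sigma)\in\{1,2,3\}\times\{\pm1\}$, and write $\omega$ for the collection of labels. For $x$ in a cell labelled $(j,\sigma)$, define
\[
P_\omega(a,y\mid x)=\frac{1+\gamma\sigma\chi_j(a,y)}4,\qquad(\chi_1,\chi_2,\chi_3)=(a,\,y,\,ay).
\]
On cells with $j=1$, we have $|\Delta_\pi|=\gamma$ and $\Delta_F=0$. On the other cells, $\Delta_\pi=0$ and $F(\Delta_F^2)=\gamma^2/(1-\gamma^2)\le4\gamma^2$. So every $P_\omega$ satisfies Assumption~\ref{ass} with the required constants, and $\err=0$. The trial law $P^*_\omega$ is uniform on cells with $j=1$ and agrees with $P_\omega$ elsewhere.

Let $h_\omega(x,a,y)=c_j\sigma\chi_j(a,y)$, where $(c_1,c_2,c_3)=(-1,1,1)$. Let $G_\omega\subset\calZ^m$ consist of the data sets whose points lie in distinct cells and satisfy $\sum_ih_\omega(z_i)\ge m\gamma/2$.

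\begin{lemma}\label{lem:hard}
We have $\E_\omega(P_\omega^*)^m(G_\omega)\ge1-2p$. On the other hand, any data set $D$ computed from $n$ observations of $P_\omega$ and independent randomness satisfies $\Pr(D\in G_\omega)\le2p$, where the probability includes $\omega$.
\end{lemma}

\begin{proof}
The points of a trial occupy distinct cells except with probability $m^2/k\le p$. Condition on such covariates and average over $\omega$. The values $h_\omega(Z_i)$ are then independent signs with mean $(0+\gamma+\gamma)/3=2\gamma/3$. By Hoeffding's inequality, their sum is below $m\gamma/2$ with probability at most $\exp\{-m(\gamma/6)^2/2\}=p$.

The $n$ observations also occupy distinct cells except with probability $p$. Condition on such observations and on $D$. The labels remain independent across cells. In an unobserved cell, $h_\omega(x,a,y)$ has posterior mean zero. In a cell where $(a_0,y_0)$ was observed, the label $(j,\sigma)$ has posterior probability $\{1+\gamma\sigma\chi_j(a_0,y_0)\}/6$. Writing $u=aa_0$ and $v=yy_0$, the posterior mean of $h_\omega(x,a,y)$ is
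\[
\frac\gamma3(-u+v+uv)\le\frac\gamma3 .
\]
The last step holds for all signs $u$ and $v$; it is the three-variable inequality of Boole and Bell. If the points of $D$ lie in distinct cells, its sum consists of $m$ independent signs, each of mean at most $\gamma/3$. By Hoeffding's inequality, the sum reaches $m\gamma/2$ with probability at most $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calls}(b) and (c)]
By Lemma~\ref{lem:hard}, the probabilities that a trial and a simulated data set lie in $G_\omega$ differ by at least $1-4p$ on average over $\omega$. They therefore do so for some $\omega$, which proves (c).

For (b), run the reduction twice with the same observations and the same randomness, once with $T_0\equiv0$ and once with $T_1=\one_{G_\omega}$. Call the outputs $\wh\psi_0$ and $\wh\psi_1$. The queries of the first run depend only on the observations and the randomness. By Lemma~\ref{lem:hard}, none of them lies in $G_\omega$ with probability at least $1-2qp$. On that event the two runs coincide. Since $x^2+(x-1)^2\ge1/2$ for all $x$,
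\[
\E\wh\psi_0^2+\E(\wh\psi_1-1)^2\ge\tfrac12-qp .
\]
Now apply the guarantee of the reduction to $T_0$ with $\psi=0$ and to $T_1$ with $\psi=1$, and average over $\omega$. By Lemma~\ref{lem:hard}, the left side is at most $\frac18+12p+\frac18$. Rearranging gives $q\ge1/(4p)-12$.
\end{proof}

\end{document}
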